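# Monotone Maintenance Policies under Limited Imperfect Repairs: An Exact Criterion and a Sharp Loss Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Markovian deteriorating system that may be repaired at most $N$ times between replacements, under discounted costs and the monotonicity assumptions of Kurt and Kharoufeh (2010). They proved that the optimal intervention threshold is nonincreasing in the number of completed repairs if every repair raises the failure probabilities by a sufficient amount. We replace their condition by an exact criterion. Given the discount factor $\beta$, the repair limit, and the failure, repair and replacement costs, we determine which lower bounds on these increases guarantee monotonicity for every system that obeys them. In particular, the increase required of repair $n+1$ can be divided by $\max\{n+2,\,2(2-\beta)^n\}$, simultaneously for all $n$. We also prove that, however small the increases are, some monotone threshold policy exceeds the optimal total discounted cost by at most $N/(N+1)$ times the difference between the replacement and repair costs. This constant is best possible, and so is a refinement that accounts for the smallest increase.

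**Keywords:** Reliability, limited repairs, monotone switching curve, optimal stopping, Markov decision processes.

## 1 Introduction

This paper concerns a periodically inspected system that deteriorates faster after each repair and can be repaired only a limited number of times. After each inspection, the decision maker waits, repairs the system at cost $M$, or replaces it at cost $R\ge M$. We ask when a system with a longer repair history should be maintained at a lower level of deterioration, and how much is lost by following this rule when it is not optimal.

The question arises for components that tolerate only a few reworks, and two effects compete in it. A component that has been reworked often is more likely to fail, which favors early intervention. It is also closer to an expensive replacement, which favors delay.

Threshold policies for Markovian deterioration go back to Derman [3]. The model studied here is due to Kurt and Kharoufeh [7], whose paper is the closest earlier work. They showed that an optimal policy has a wait region, a repair region and a replace region. Their Theorem 2 states that the boundary of the wait region is monotone if each repair raises the expected discounted one-period failure penalty by at least $(1-\beta)(R-M)$, where $\beta$ is the discount factor. They also gave a numerical example with a nonmonotone boundary. Related models treat limited preventive repairs [4], limited replacements [5] and partial observation [2, 9], and monotone thresholds were recently obtained for partially observed restart problems [1]. We know of no earlier weakening of the condition in [7] for this model, and of no bound on the loss of monotone policies when that condition fails.

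We prove two results, both under the three monotonicity assumptions of [7]. Theorem 1 gives the best possible condition in terms of the discount factor, the failure, repair and replacement costs, the repair limit, and lower bounds on the increases in failure probability. If the condition holds, every system with these data has a monotone boundary. If it fails, some system with these data and three operational states does not. The condition is thus necessary for the guarantee, although an individual system may be monotone without it. As a corollary, the constant requirement in [7] can be replaced by one that decays geometrically in the number of repairs. Theorem 2 needs no condition of this kind. It determines the worst-case loss of the best monotone policy, which never exceeds $\frac{N}{N+1}(R-M)$ over the whole infinite horizon.

Our proofs treat the time between interventions as a stopping problem with a variable terminal cost. This is Whittle's retirement formulation [10], whose connection with restarting was developed by Katehakis and Veinott [6]. The idea of holding the intervention cost fixed in the present model is from Lemma 2 of [7]. That paper bounds each increase in the intervention cost separately by $R-M$. We show that all the increases share a single budget $R-M$, and we compute exactly how much of it one large increase forces the others to consume.

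Section 2 describes the model, and Section 3 proves the exact criterion. Section 4 analyzes the loss of monotone policies. Section 5 gives four numerical examples.

## 2 Model Description and Formulation

The deterioration states are $\Psi=\{0,\dots,S\}$, where $S\ge1$ denotes failure and $\Phi=\Psi\setminus\{S\}$ is the set of operational states. The number of completed repairs lies in $\Theta=\{0,\dots,N\}$, where $N\ge1$, and we write $\Theta'=\Theta\setminus\{N\}$.

If the decision maker waits in $(s,n)\in\Phi\times\Theta$, the next state is $(s',n)$ with probability $P(s'|s,n)$, and the expected cost of the period is
$$\ell(s,n)=c(s)+\beta[\rho P(S|s,n)+I].$$
Here $c(s)\ge0$ is the operating cost, $\rho\ge0$ the failure penalty, $I\ge0$ the inspection cost, and $0<\beta<1$. A repair is allowed if $n<N$ and moves the system instantly to $(0,n+1)$. A replacement moves it instantly to $(0,0)$. We call both actions *interventions*, and one of them must be taken upon failure. Throughout, $0\le M\le R$ and $R>0$.

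The minimum total expected discounted cost $\vartheta$ satisfies
$$\vartheta(s,n)=\min\{w(s,n),Z(n)\}\quad(s\in\Phi),\qquad \vartheta(S,n)=Z(n),\tag{1a}$$
where the costs of waiting and of intervening are
$$w(s,n)=\ell(s,n)+\beta\sum_{s'\in\Psi}P(s'|s,n)\vartheta(s',n),\tag{1b}$$
$$Z(n)=\min\{M+\vartheta(0,n+1),K\}\quad(n\in\Theta'),\qquad Z(N)=K:=R+\vartheta(0,0).\tag{1c}$$

Every cycle of interventions contains a replacement and so has positive cost. Hence (1) is equivalent to the optimality equation of an ordinary discounted Markov decision process, in which an action is a finite, possibly empty, string of interventions followed by one period of operation. By the standard theory [8, Chapter 6], (1) has a unique solution, which depends continuously on the transition probabilities.

A *policy* $f$ will mean a stationary deterministic rule that does not cycle through interventions forever, and $\vartheta^f$ denotes its cost. We call $f$ *monotone* if it waits exactly when $s\le\bar s_n$, for some thresholds $\bar s_0\ge\dots\ge\bar s_N\ge-1$.

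## 3 Structural Properties

The following assumptions, taken from [7], hold in the rest of the paper.

**Assumption 1:** *$c(s)$ is nondecreasing in $s\in\Phi$.*

**Assumption 2:** *For all $n\in\Theta$ and $j\in\Psi$, $\sum_{s'\ge j}P(s'|s,n)$ is nondecreasing in $s\in\Phi$.*

**Assumption 3:** *For all $s\in\Phi$ and $j\in\Psi$, $\sum_{s'\ge j}P(s'|s,n)$ is nondecreasing in $n\in\Theta$.*

These imply that $\ell$ is nondecreasing in both arguments. They also imply that $\sum_{s'}P(s'|s,n)h(s')$ is nonincreasing in $s$ and $n$ whenever $h$ is nonincreasing. Define the optimal thresholds by
$$s_n^*=\max\{s\in\Phi:w(s,n)<Z(n)\},\qquad\max\emptyset=-1.$$
Proposition 1 summarizes what is known.

**Proposition 1** ([7], Propositions 1–2 and Theorems 1–2)**:** *The function $\vartheta$ is nondecreasing in $s$ and in $n$. There is an $n^*\in\Theta$ such that it is optimal to wait if $s\le s_n^*$, and otherwise to repair if $n<n^*$ and replace if $n\ge n^*$. Moreover, $s_n^*$ is nonincreasing in $n$ if*
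$$\beta\rho[P(S|s,n+1)-P(S|s,n)]\ge(1-\beta)(R-M)\quad\text{for all }s\in\Phi,\ n\in\Theta'.\tag{2}$$

To find the best replacement for (2), fix $\beta,\rho,M,R,N$ and numbers $\epsilon_0,\dots,\epsilon_{N-1}\ge0$ whose sum is at most one. Let $\mathcal C$ be the class of all systems, with arbitrary $S$, $c$, $I$ and $P$, that satisfy Assumptions 1–3 and
$$P(S|s,n+1)-P(S|s,n)\ge\epsilon_n\quad\text{for all }s\in\Phi,\ n\in\Theta'.\tag{3}$$
Put
$$d_n=\frac{\beta\rho\epsilon_n}{1-\beta},\qquad E_n=\sum_{j<n}\epsilon_j,\qquad a_n=\frac{\beta E_n}{1-\beta+\beta E_n}.$$
In this notation, (2) corresponds to $R-M\le d_n$ for all $n$. Every system in $\mathcal C$ satisfies
$$E_n\le P(S|s,n)\le1-E_N+E_n,\qquad \ell(s,n+1)-\ell(s,n)\ge(1-\beta)d_n.\tag{4}$$

For $m\in\Theta'$, $0\le\alpha\le\beta$ and $D\ge0$, define
$$A_m(\alpha,D)=D\sum_{k=0}^{m+1}\alpha^k+\sum_{j=0}^m(1-\alpha^{j+1})d_j,\qquad B_m(\alpha,D)=\max_{m+1\le L\le N}\ \sum_{k=m+2}^L\beta^{k-L-1}b_k,$$
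where
$$b_k=\frac{1-\beta}{1-\alpha}(M+D)-M-\beta\rho(1-E_N+E_k-E_{m+1}).$$
Empty sums are zero, so $B_m\ge0$ and $B_{N-1}=0$. Both functions are continuous. As functions of $D$, $A_m$ is strictly increasing and unbounded, and $B_m$ is nondecreasing. Finally, let
$$\Lambda_m=\min_{a_{m+1}\le\alpha\le\beta}\{A_m(\alpha,d_m)+B_m(\alpha,d_m)\}.\tag{5}$$

**Theorem 1:** *The thresholds $s_n^*$ are nonincreasing for every system in $\mathcal C$ if and only if $R-M\le\min_{m\in\Theta'}\Lambda_m$. More precisely, the following hold for each $m\in\Theta'$.*

*(i) If $R-M\le\Lambda_m$, then every system in $\mathcal C$ satisfies*
$$Z(m+1)-w(s,m+1)\le Z(m)-w(s,m)\quad\text{for all }s\in\Phi,\tag{6}$$
*and hence $s_{m+1}^*\le s_m^*$.*

*(ii) If $R-M>\Lambda_m$, then $\mathcal C$ contains a system with three operational states in which waiting is strictly suboptimal in $(1,m)$ and uniquely optimal in $(1,m+1)$. If $E_{m+1}<1$, the system can be chosen so that $\vartheta^f(0,0)>\vartheta(0,0)$ for every monotone policy $f$.*

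Rearranging the definition of $A_m$ gives
$$A_m(\alpha,d_m)=2d_m+\sum_{j<m}\left[(1-\alpha^{j+1})d_j+\alpha^{j+1}d_m\right].\tag{7}$$
Thus $\Lambda_m\ge2d_m$, so the factor $R-M$ in (2) can always be halved. The sum in (7) is a further contribution from the earlier repairs, and $B_m$ is the contribution of the later ones.

The proof uses three lemmas. For $n\in\Theta$ and real $y$, let $h_n(\cdot\,;y)$ be the unique solution of the contraction equation
$$h_n(s;y)=\Big[(1-\beta)y-\ell(s,n)+\beta\sum_{s'\in\Psi}P(s'|s,n)h_n(s';y)\Big]^+\quad(s\in\Phi),\qquad h_n(S;y)=0.\tag{8}$$
This is the amount saved by optimally postponing an intervention of cost $y$. Subtracting (1a) from $Z(n)$ shows that (1a)–(1b) are equivalent to
$$\vartheta(s,n)=Z(n)-h_n(s;Z(n)).\tag{9}$$

**Lemma 1:** *The following hold for every system in $\mathcal C$.*

*(i) $h_n(s;y)$ is nonincreasing in $s$, and $0\le h_n(s;y')-h_n(s;y)\le y'-y$ for $y'\ge y$.*

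*(ii) $h_{n+1}(s;y+d_n)\le h_n(s;y)$ for $n\in\Theta'$.*

*(iii) If $h_n(0;y_0)>0$, then there is an $\alpha\in[a_n,\beta]$ such that*
$$h_n(0;y)\ge h_n(0;y_0)+(1-\alpha)(y-y_0)\quad\text{for all }y,\tag{10}$$
$$(1-\beta)y_0-\ell(0,n)\ge\frac{1-\beta}{1-\alpha}\,h_n(0;y_0).\tag{11}$$

**Proof:** Iterate (8) from the zero function. The iterates converge, so it suffices to check that each iteration preserves (i) and (ii).

The iterates are nonnegative and vanish at $S$. Monotonicity in $s$ is therefore preserved by Assumptions 1 and 2. Replacing $y$ by $y'$ raises the bracket in (8) by an amount between $0$ and $(1-\beta)(y'-y)+\beta(y'-y)$. This proves (i).

For (ii), (4) gives $(1-\beta)(y+d_n)-\ell(s,n+1)\le(1-\beta)y-\ell(s,n)$. If the current iterates satisfy $\tilde h\le h$, with $h$ nonincreasing, then Assumption 3 gives
$$\sum_{s'}P(s'|s,n+1)\tilde h(s')\le\sum_{s'}P(s'|s,n)h(s').\tag{12}$$
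Hence (ii) is preserved.

For (iii), let $\xi_t$ be the chain with transition probabilities $P(\cdot|\cdot,n)$ and $\xi_0=0$. Let $\tau\le\infty$ be the first time that $h_n(\xi_t;y_0)=0$. Then $\tau\ge1$, and $\tau$ is no later than failure. Iterating (8) up to $\tau$, and using that $h_n(\cdot\,;y)$ is bounded and nonnegative, gives
$$h_n(0;y)\ge\mathbb E\sum_{t<\tau}\beta^t[(1-\beta)y-\ell(\xi_t,n)],$$
with equality at $y=y_0$. Put $T=\mathbb E\sum_{t<\tau}\beta^t$ and $\alpha=1-(1-\beta)T$. Subtracting the equality from the inequality gives (10). Using $\ell(\xi_t,n)\ge\ell(0,n)$ in the equality gives (11). Finally, $\Pr(\tau>t)\le(1-E_n)^t$ by (4). Thus $1\le T\le(1-\beta+\beta E_n)^{-1}$, which means that $a_n\le\alpha\le\beta$. $\square$

Write $G_n=h_n(0;Z(n))$ and $u_n=(G_n-M)^+$, and extend $Z$ by $Z(-1)=M+\vartheta(0,0)$. The next lemma is the budget identity mentioned in the introduction.

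**Lemma 2:** *We have $G_0\ge M$ and $Z(n)-Z(n-1)=u_n$ for all $n\in\Theta$. Consequently, $\sum_{n=0}^Nu_n=K-Z(-1)=R-M$.*

**Proof:** Since $\vartheta(0,n)$ is nondecreasing and $R\ge M$, (1c) gives $Z(-1)\le Z(0)\le\dots\le Z(N)=K$. By (9), $Z(0)-Z(-1)=G_0-M$, which settles $n=0$. For $n\ge1$, (1c) and (9) give
$$Z(n)-Z(n-1)=\max\{G_n-M,\ Z(n)-K\}.$$
The left side is nonnegative and $Z(n)-K\le0$, so both sides equal $u_n$. Summing over $n$ completes the proof. $\square$

Lemma 3 measures how much of this budget is consumed when one increment has size $D$.

**Lemma 3:** *If a system in $\mathcal C$ has $D:=Z(m+1)-Z(m)>0$ for some $m\in\Theta'$, then there is an $\alpha\in[a_{m+1},\beta]$ with*
$$R-M\ge A_m(\alpha,D)+B_m(\alpha,D).$$

**Proof:** By Lemma 2, $G_{m+1}=M+D>0$. Take $\alpha$ from Lemma 1(iii), with $n=m+1$ and $y_0=Z(m+1)$.

First consider the earlier repairs. Put $Y_k=Z(m+1)-Z(k)$ and $\sigma_k=\sum_{j=k}^md_j$. For $0\le k\le m+1$, repeated use of Lemma 1(ii), followed by (10), gives
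$$G_k\ge h_{m+1}(0;Z(k)+\sigma_k)\ge M+D+(1-\alpha)(\sigma_k-Y_k).$$
Since $Y_{k-1}-Y_k\ge G_k-M$ by Lemma 2,
$$Y_{k-1}\ge\alpha Y_k+D+(1-\alpha)\sigma_k\qquad(0\le k\le m+1).\tag{13}$$
Multiply (13) by $\alpha^k$ and sum over $k$. As $Y_{m+1}=0$, the result is
$$Z(m+1)-Z(-1)=Y_{-1}\ge A_m(\alpha,D).\tag{14}$$

Next consider the later repairs. Put $X_k=Z(k)-Z(m+1)$. For $k\ge m+2$, (4) gives
$$\ell(0,k)-\ell(0,m+1)\le\beta\rho(1-E_N+E_k-E_{m+1}).$$
Combining this with Lemma 2, (8) and (11), we obtain
$$X_k-X_{k-1}\ge G_k-M\ge(1-\beta)Z(k)-\ell(0,k)-M\ge(1-\beta)X_k+b_k.$$
Thus $\beta X_k\ge X_{k-1}+b_k$. As $X_{m+1}=0$, induction gives $X_L\ge\sum_{k=m+2}^L\beta^{k-L-1}b_k$ for $m+1\le L\le N$. Since $Z(L)\le K$, it follows that $K-Z(m+1)\ge B_m(\alpha,D)$. Adding (14) proves the lemma. $\square$

**Proof of Theorem 1:** (i) Suppose that $D=Z(m+1)-Z(m)>d_m$. Lemma 3 then gives
$$R-M\ge A_m(\alpha,D)+B_m(\alpha,D)>A_m(\alpha,d_m)+B_m(\alpha,d_m)\ge\Lambda_m,$$
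a contradiction. Hence $Z(m+1)\le Z(m)+d_m$, and Lemma 1 gives $h_{m+1}(\cdot\,;Z(m+1))\le h_m(\cdot\,;Z(m))$. By (1b) and (9),
$$Z(n)-w(s,n)=[(1-\beta)Z(n)-\ell(s,n)]+\beta\sum_{s'}P(s'|s,n)h_n(s';Z(n)).\tag{15}$$
When $n$ goes from $m$ to $m+1$, the first term does not increase by (4), and the second does not increase by (12). This proves (6).

(ii) We construct a system for which Lemma 3 holds with equality.

*Step 1: the transition probabilities.* By continuity, some $\alpha\in[a_{m+1},\beta]$ with $\alpha>0$ satisfies $A_m(\alpha,d_m)+B_m(\alpha,d_m)<R-M$. Choose $D>d_m$ so that $A:=A_m(\alpha,D)$ and $B:=B_m(\alpha,D)$ satisfy $A+B=R-M$. Define $\kappa$ and $p$ by
$$\kappa=\frac{1-\beta}{1-\alpha}=1-\beta+\beta p.$$
Then $E_{m+1}\le p\le1$ and $p>0$. Set
$$(p_n,q_n)=\begin{cases}(p,\ E_n)&\text{if }n\le m+1,\\(1,\ 1-E_N+E_n)&\text{if }n\ge m+2.\end{cases}$$
Take $S=3$ and
$$P(\cdot|0,n)=(1-p_n,\ 0,\ p_n-q_n,\ q_n),\qquad P(\cdot|1,n)=P(\cdot|2,n)=(0,\ 0,\ 1-q_n,\ q_n).$$
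We have $q_n\le p_n\le1$, $p_{n+1}\ge p_n$ and $q_{n+1}-q_n\ge\epsilon_n$. Hence Assumptions 2 and 3 and condition (3) hold.

*Step 2: a candidate for $Z$.* Let $Y_{m+1}=0$, and define $Y_m,\dots,Y_{-1}$ by equality in (13). Then $Y_m=D$ and $Y_{-1}=A$. The differences
$$\hat u_k:=Y_{k-1}-Y_k=D+(1-\alpha)(\sigma_k-Y_k)$$
satisfy $\hat u_{m+1}=D$ and $\hat u_k=\alpha\hat u_{k+1}+(1-\alpha)d_k$, so they are all positive.

Let $X_N=B$, and let $X_{k-1}=\min\{B,\beta X_k-b_k\}$ for $k=N,\dots,m+2$. Since $b_k$ is nonincreasing in $k$, backward induction gives $X_{k-1}\le X_k$. Unrolling the recursion and using the definition of $B$ gives
$$X_{m+1}=\min_{m+1\le L\le N}\beta^{L-m-1}\Big(B-\sum_{k=m+2}^L\beta^{k-L-1}b_k\Big)=0.$$

Put $r=\kappa(M+D)$ and $z=(r+\beta\rho q_{m+1})/(1-\beta)$. Define $\hat Z(k)=z-Y_k$ for $k\le m+1$, and $\hat Z(k)=z+X_k$ for $k\ge m+1$. This sequence is nondecreasing and ends at $\hat K:=z+B$. Direct substitution gives
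$$(1-\beta)\hat Z(k)-\beta\rho q_k=\begin{cases}r+(1-\beta)(\sigma_k-Y_k)=\kappa(M+\hat u_k)&\text{if }0\le k\le m+1,\\(1-\beta)X_k+b_k+M&\text{if }k\ge m+2.\end{cases}\tag{16}$$

*Step 3: the costs and the verification.* Let $\eta=(1-\beta)(D-d_m)/2$. Since $\kappa\ge1-\beta$, we have $0<\eta<r\le(1-\beta)\hat K$. Take
$$I=0,\qquad c(0)=0,\qquad c(1)=r-\eta,\qquad c(2)=(1-\beta)\hat K+1.$$
Assumption 1 holds. For $y\le\hat K$, (8) gives
$$h_n(2;y)=0,\qquad h_n(0;y)=\frac{[(1-\beta)y-\beta\rho q_n]^+}{1-\beta+\beta p_n}.$$
Define $\hat\vartheta(s,n)=\hat Z(n)-h_n(s;\hat Z(n))$. In view of (9), only (1c) remains to be checked.

For $0\le k\le m+1$, (16) gives $h_k(0;\hat Z(k))=M+\hat u_k$. Therefore
$$M+\hat\vartheta(0,k)=\hat Z(k-1)\le\hat K.$$
For $k=0$ this yields $R+\hat\vartheta(0,0)=R-M+z-A=\hat K$. For $k\ge1$ it yields (1c) at $n=k-1$.

For $k\ge m+2$, (16) gives $M+\hat\vartheta(0,k)=z+\min\{M+X_k,\ \beta X_k-b_k\}$. Therefore
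$$\min\{M+\hat\vartheta(0,k),\hat K\}=z+\min\{M+X_k,\ X_{k-1}\}=\hat Z(k-1).$$
By uniqueness, $\vartheta=\hat\vartheta$ and $Z=\hat Z$. Now (15) and (16) give
$$Z(m)-w(1,m)=-\eta<0,\qquad Z(m+1)-w(1,m+1)=\eta>0.\tag{17}$$
This proves the first assertion of (ii).

*Step 4: making state 1 reachable.* Suppose that $E_{m+1}<1$. Besides (17), the system satisfies the strict inequalities
$$w(0,k)<Z(k)<w(2,k)\quad(k\le m+1),\qquad Z(k)<K\quad(k\le m).$$
Replace each row $P(\cdot|0,n)$ by $(1-\theta)P(\cdot|0,n)+\theta\,(0,1-q_n,0,q_n)$. The system remains in $\mathcal C$, and all the strict inequalities persist for small $\theta>0$.

A policy that is optimal from $(0,0)$ takes a minimizing action in every state that it reaches with positive probability. When it reaches them, it therefore waits in $(0,k)$ for $k\le m+1$, and repairs in $(2,k)$ and $(3,k)$ for $k\le m$. Since $p>0$ and $q_{m+1}<1$, it reaches each of $(1,m)$ and $(1,m+1)$ with positive probability. By (17), it is not monotone. $\square$

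The minimization in (5) can be avoided in two useful cases. The first has the same form as (2). Let
$$g_k=1+\sum_{i=0}^k\beta^i,\qquad \pi_n=\prod_{k=0}^n\Big(1-\frac1{g_k}\Big).$$
Since $g_0=2$ and $g_k\le\min\{k+2,\ (2-\beta)/(1-\beta)\}$, we have
$$\pi_n\le\min\Big\{\frac1{n+2},\ \frac1{2(2-\beta)^n}\Big\}.\tag{18}$$

**Corollary 1:** *The thresholds $s_n^*$ are nonincreasing if*
$$\beta\rho[P(S|s,n+1)-P(S|s,n)]\ge\pi_n(1-\beta)(R-M)\quad\text{for all }s\in\Phi,\ n\in\Theta'.\tag{19}$$
*For any $\beta$, $N$ and $R>M$, this statement becomes false for all large $\rho$ if any one of $\pi_0,\dots,\pi_{N-1}$ is replaced by a smaller nonnegative number.*

**Proof:** If $R=M$, apply Theorem 1 with all $\epsilon_n=0$. Otherwise (19) forces $\rho>0$, and we may choose $\epsilon_n$ so that $d_n=\pi_n(R-M)$. As $d_n$ is decreasing, (7) is nonincreasing in $\alpha$. Hence
$$\Lambda_m\ge A_m(\beta,d_m)=g_md_m+\sum_{j<m}(1-\beta^{j+1})d_j.$$
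The right side equals $R-M$ at $m=0$. Its change from $m-1$ to $m$ is $g_md_m-(g_m-1)d_{m-1}=0$. Thus $\Lambda_m\ge R-M$ for all $m$, and Theorem 1(i) applies.

Now lower one $d_m$, so that $A_m(\beta,d_m)<R-M$. Let $\rho\to\infty$ with all the $d_n$ fixed. Then $E_N\to0$ and $b_k\to-\infty$, so eventually $B_m(\beta,d_m)=0$. Hence $\Lambda_m<R-M$, and Theorem 1(ii) applies. $\square$

The second case shows that any positive uniform increase in the expected failure penalty makes the thresholds monotone after a bounded number of repairs.

**Corollary 2:** *Suppose that $d_n=d$ for all $n$. Then every system in $\mathcal C$ has $s_{m+1}^*\le s_m^*$ for each $m\in\Theta'$ with $(m+2)d\ge R-M$. For $m=N-1$, this inequality is also necessary for the guarantee.*

**Proof:** By (7), $A_m(\alpha,d)=(m+2)d$. Now use $B_m\ge0$, $B_{N-1}=0$ and Theorem 1. $\square$

## 4 Suboptimality Analysis

When the criterion of Theorem 1 fails, a decision maker may still prefer a monotone policy for its simplicity. We now determine how much this can cost. Let $d\ge0$ be any number such that
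$$\beta\rho[P(S|s,n+1)-P(S|s,n)]\ge(1-\beta)d\quad\text{for all }s\in\Phi,\ n\in\Theta'.\tag{20}$$
By Assumption 3, $d=0$ is always allowed. Define
$$\Omega=\max_{k\in\Theta}\ k\Big(\frac{R-M}{k+1}-d\Big).$$

**Theorem 2:** *(i) Under Assumptions 1–3 and (20), there is a monotone policy $f$ such that*
$$\vartheta^f(s,n)\le\vartheta(s,n)+\Omega\quad\text{for all }(s,n)\in\Psi\times\Theta.$$
*When $f$ intervenes, it repairs below a threshold number of repairs and replaces otherwise.*

*(ii) Fix $N$, $M$, $R$ and $d$, and let $0\le\Omega'<\Omega$. There are $\beta$, $\rho$ and a system with two operational states, satisfying Assumptions 1–3 and (20), in which every monotone policy $f$ has $\vartheta^f(0,0)>\vartheta(0,0)+\Omega'$.*

Note that $\Omega=0$ exactly when $R-M\le2d$. In general $\Omega\le\frac N{N+1}(R-M)$, with equality at $d=0$. The total loss is therefore less than the cost of one replacement, whatever the discount factor.

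For the proof, we apply the lemmas of Section 3 with all $d_n=d$. Put
$$\lambda_n=Z(n)-nd,\qquad\phi_n(x)=[h_n(0;x+nd)-M]^+.$$
By Lemma 1, $\phi_n(x)$ is nonincreasing in $n$, and is nondecreasing and 1-Lipschitz in $x$. By Lemma 2,
$$u_n=\phi_n(\lambda_n),\qquad\lambda_n-\lambda_{n-1}=u_n-d\quad(n\ge1),\qquad\sum_{n=0}^Nu_n=R-M.\tag{21}$$

**Lemma 4:** *There is a $k^*\in\Theta$ with $\lambda_0\le\dots\le\lambda_{k^*}$ and $\lambda_{k^*}\ge\dots\ge\lambda_N$.*

**Proof:** The function $\psi_n(x)=x-\phi_n(x)+d$ is nondecreasing in $x$ and in $n$, and $\lambda_{n-1}=\psi_n(\lambda_n)$. For $1\le n<N$, the inequality $\lambda_n\le\lambda_{n+1}$ therefore implies
$$\lambda_{n-1}=\psi_n(\lambda_n)\le\psi_{n+1}(\lambda_{n+1})=\lambda_n.$$
Let $k^*$ be the largest $n\ge1$ with $\lambda_{n-1}\le\lambda_n$, or $0$ if there is none. $\square$

We obtain the policy by flattening the rising part of this sequence, at a height that preserves the budget in (21).

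**Proof of Theorem 2:** (i) *Step 1: flattening.* For $\mu\in[\lambda_0,\lambda_{k^*}]$, put $\mu_n=\mu$ for $n\le k^*$ and $\mu_n=\min\{\mu,\lambda_n\}$ for $n>k^*$. Let $v_n=\phi_n(\mu_n)$. Both $\mu_n$ and $v_n$ are nonincreasing in $n$.

At $\mu=\lambda_0$ we have $v_n\le u_n$ for all $n$, and at $\mu=\lambda_{k^*}$ we have $v_n\ge u_n$ for all $n$. By continuity, we may fix $\mu$ so that $\sum_{n=0}^Nv_n=R-M$. Define $\zeta_n=\mu+\sum_{k=1}^n(v_k-d)$. Since the $v_k$ are nonnegative and nonincreasing,
$$\zeta_n-\mu\le\frac n{n+1}(R-M)-nd\le\Omega.\tag{22}$$

*Step 2: two estimates.* We claim that
$$\mu_n\le\zeta_n\le\min\{\lambda_n,\mu_n\}+\Omega\quad\text{for all }n\in\Theta.\tag{23}$$
By Lemma 4, $\{n:\lambda_n\ge\mu\}$ is an interval $\{n_1,\dots,n_2\}$ containing $k^*$. There are three ranges:

- For $n<n_1$, we have $\mu_n=\mu>\lambda_n$ and $v_n\ge u_n$.
- For $n_1\le n\le n_2$, we have $\mu_n=\mu\le\lambda_n$ and $v_n\le u_n$.
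- For $n>n_2$, we have $\mu_n=\lambda_n$ and $v_n=u_n$.

Let $e_n=\zeta_n-\lambda_n$, so that $e_n-e_{n-1}=v_n-u_n$. The sequences $u$ and $v$ have the same sum and $\phi_0$ is 1-Lipschitz, so
$$e_N=(\mu-\lambda_0)-(v_0-u_0)\ge0.$$
For $n\ge n_1$ it follows that $e_n\ge e_N\ge0$, and hence $\zeta_n\ge\lambda_n\ge\mu_n$. For $n<n_1$, Lemma 4 and (21) give $v_k\ge u_k\ge d$ for $1\le k\le n$, and hence $\zeta_n\ge\mu=\mu_n$. This proves the first inequality in (23).

For $n_1\le n\le n_2$, the second inequality is (22). In the other two ranges it reads $e_n\le\Omega$. If $n>n_2$, then $e_n=e_{n_2}\le\zeta_{n_2}-\mu\le\Omega$. If $n<n_1$, the Lipschitz property gives
$$e_n\le e_{n_1-1}=e_{n_1}+u_{n_1}-v_{n_1}\le e_{n_1}+\lambda_{n_1}-\mu=\zeta_{n_1}-\mu\le\Omega.$$

*Step 3: the policy.* Let $H(s,n)=h_n(s;\mu_n+nd)$. By Lemma 1, $H$ is nonincreasing in both arguments. Let $f$ wait when $H(s,n)>0$. When $H(s,n)=0$, let it repair if $n<N$ and $v_{n+1}>0$, and replace otherwise. This rule has the required form.

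Since $H(0,0)\ge G_0\ge M$, we have
$$H(0,0)=M+v_0\ge M+\frac{R-M}{N+1}>0.$$
Thus $f$ waits in $(0,0)$ and cannot cycle through interventions.

Set $U(s,n)=\zeta_n+nd-H(s,n)$, and consider the three actions.

1. If $f$ waits in $(s,n)$, then (8) and $\mu_n\le\zeta_n$ give
$$\ell(s,n)+\beta\sum_{s'}P(s'|s,n)U(s',n)=\beta\zeta_n+(1-\beta)\mu_n+nd-H(s,n)\le U(s,n).$$
2. If $f$ repairs, then $H(0,n+1)=M+v_{n+1}$, so $M+U(0,n+1)=\zeta_n+nd=U(s,n)$.
3. If $f$ replaces, then $v_k=0$ for all $k>n$, so $U(s,n)=\mu+R-M-v_0=R+U(0,0)$.

Iterating these relations along the process controlled by $f$ gives $\vartheta^f\le U$.

Finally, let $x=\min\{\lambda_n,\mu_n\}$. By Lemma 1(i), both $h_n(s;y)$ and $y-h_n(s;y)$ are nondecreasing in $y$. Hence (9) and (23) give
$$\vartheta(s,n)\ge x+nd-h_n(s;x+nd)\ge x+nd-H(s,n)\ge U(s,n)-\Omega.$$
This proves (i).

(ii) Let $k\ge1$ attain the maximum defining $\Omega$. Choose $x<(R-M)/(k+1)$ with $k(x-d)>\Omega'$. Take $S=2$, $I=0$, $c(0)=0$ and $c(1)=M+x$. With $\epsilon=(1-\beta)d/(\beta\rho)$, let
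$$P(\cdot|0,n)=P(\cdot|1,n)=(0,\ 1-q_n,\ q_n),\qquad q_n=\begin{cases}n\epsilon&\text{if }n\le k,\\ \frac12+n\epsilon&\text{if }n>k.\end{cases}$$
For given $\beta$, take $\rho$ so large that $N\epsilon\le\frac12$ and $\beta\rho/2\ge R-M$. Assumptions 1–3 and (20) then hold.

Consider a monotone policy started in $(0,0)$. If it waits in $(1,0)$, then it never intervenes, because $q_0=0$. Its cost is
$$C=\frac{\beta(M+x)}{1-\beta}.$$
Otherwise it never waits in state 1, so it intervenes at every epoch $t\ge1$. In each block of $k+1$ consecutive epochs, it either makes a replacement or operates the block's last period with $n>k$. That period has expected cost at least $\beta\rho/2\ge R-M$. In both cases the block costs at least $(k+1)M+R-M$, so the total cost is at least
$$C'=\frac{\beta^{k+1}[(k+1)M+R-M]}{1-\beta^{k+1}}.$$
As $\beta\to1$, we have $(1-\beta)C\to M+x$ and $(1-\beta)C'\to M+(R-M)/(k+1)$. We may therefore fix $\beta$ so that $C'\ge C$ and $(x-d)\sum_{t=1}^k\beta^t>\Omega'$. Every monotone policy then costs at least $C$.

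Now consider the policy that waits in $(0,n)$ for $n\le k$ and in $(1,k)$, repairs in $(1,n)$ for $n<k$, and replaces elsewhere. It keeps $n\le k$, where $\ell(s,n)=c(s)+n(1-\beta)d$ does not depend on $\rho$. As $\rho\to\infty$, its failure probabilities tend to zero, and its cost from $(0,0)$ tends to
$$M\sum_{t=1}^k\beta^t+(M+x)\sum_{t>k}\beta^t+(1-\beta)d\sum_{t\ge1}\beta^t\min\{t,k\}=C-(x-d)\sum_{t=1}^k\beta^t.$$
Hence $\vartheta(0,0)<C-\Omega'$ for large $\rho$. $\square$

## 5 Numerical Illustrations

The following examples compare our results with condition (2).

**Example 1:** Take $\beta=0.9$, $\rho=2000$, $M=500$ and $R=2000$, as in Example 4 of [7]. Condition (2) requires every repair to raise the failure probabilities by $1/12$. This amounts to $0.75$ over nine repairs and is impossible if $N>12$. Condition (19) requires only $\pi_n/12$, with the following rounded coefficients.

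| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\pi_n$ | 0.500 | 0.328 | 0.239 | 0.185 | 0.149 | 0.123 | 0.103 | 0.088 | 0.075 |

The total required over nine repairs is about $0.149$. By (18), the total is below $0.46$ for every $N$.

**Example 2:** Let $N=1$, $\beta=1/2$, $\rho=8$, $\epsilon_0=1/4$ and $M=2$. Then $d_0=2$ and $\Lambda_0=4$. Condition (2) covers $R\le4$, whereas the exact range is $R\le6$.

For $R=9$, the construction in Theorem 1(ii) with $\alpha=1/2$ gives $D=4$, operating costs $(0,\,5.5,\,8)$, $Z(0)=10$ and $Z(1)=14$. Here $w(1,0)=10.5>Z(0)$ and $w(1,1)=13.5<Z(1)$. The threshold rises from $s_0^*=0$ to $s_1^*=1$.

**Example 3:** This example shows that the term $B_m$ cannot be omitted from the exact criterion. Let $N=2$, $\beta=0.9$, $\rho=10$, $M=0$ and $\epsilon_0=\epsilon_1=1/2$, so that $d_0=d_1=45$. Then $A_0(\alpha,45)=90$, and the minimum of $B_0(\alpha,45)$ over $[a_1,\beta]$ is $22.5$. Thus $\Lambda_0=112.5$, while $\Lambda_1=135$. Condition (2) covers $R\le45$, Corollary 2 covers $R\le90$, and the exact range is $R\le112.5$.

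**Example 4:** Consider the system of [7, Section 5], which has $N=9$, $I=0$, $\rho=2000$, $c(s)=4(s+1)$ and
$$P(S|s,n)=(0.05+0.005s)(1+0.05n).$$
Take $M=500$, $R=2000$ and $\beta=0.99$. The largest $d$ allowed in (20) is $495$, so (2) fails. Corollary 2 nevertheless gives $s_2^*\ge s_3^*\ge\dots\ge s_9^*$.

Theorem 2 applies with $\Omega=255$, and the optimal cost from every state is at least $\ell(0,0)/(1-\beta)=10{,}300$. Some monotone policy is therefore within $2.5\%$ of optimal from every initial state. Neither conclusion requires solving the optimality equations.
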